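# Optimality conditions for approximate critical points of deep linear neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deep linear network without a bottleneck, a critical point of the squared error is a global minimum exactly when the product of the weight matrices has full rank. We ask what this test is worth at points that are only approximately critical, or only approximately locally minimal. We first compute, in closed form, the infimum of the gradient norm over all factorizations of a given matrix. It vanishes under a nilpotency condition that suboptimal full-rank matrices can satisfy, and we determine the exact worst-case error of the test. We then classify the limits of products of approximate local minima for every depth and all widths: they are the least-squares solutions over certain "staircase" spaces of matrices. For constant width, this becomes an efficiently checkable rank condition. As a consequence, approximate local minima are approximately global if and only if every hidden layer has width at least $d_x+d_y-1$, where $d_x$ and $d_y$ are the input and output dimensions.

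## 1 Introduction

Deep linear networks are the standard example of a nonconvex training problem with a benign landscape. Following Baldi & Hornik (1989), Kawaguchi (2016) proved that their squared error has no suboptimal local minima. Yun et al. (2018) added a test: if no hidden layer is narrower than both the input and the output, then a critical point is a global minimum if and only if the product of the weights has full rank. Later work treats other losses (Laurent & von Brecht, 2018; Yun et al., 2019), explains these results through the geometry of matrix multiplication (Nouiehed & Razaviyayn, 2018; Trager et al., 2020), and classifies the saddles to second order (Achour et al., 2021).

Yun et al. (2018) suggest running their test during optimization. An algorithm, however, only sees points where the gradient is small. Consider inputs $X=I_2$ and

$$
Y=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad W_1=\begin{pmatrix}1/t&0\\0&t\end{pmatrix},\qquad W_2=\begin{pmatrix}t&0\\0&1/t\end{pmatrix}. \tag{1}
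$$

The product $W_2W_1$ is the identity, and the gradient of $\frac12\|W_2W_1X-Y\|_F^2$ has norm $\sqrt2/t$. Yet the loss is $1/2$, while the optimum is $0$. We will see that no perturbation of size $o(t)$ lowers this loss by more than $o(1)$. *Which matrices can pose as optimal in this way, and how bad can they be?*

Existing results do not answer this question. The usual lower bounds on the gradient assume well-conditioned partial products (Yun et al., 2018), near-identity layers (Hardt & Ma, 2017), or nearly balanced layers (Arora et al., 2019). Another line of work excludes spurious valleys and setwise local minima at infinity, and constructs non-increasing paths to a global minimum (Venturi et al., 2019; Josz & Li, 2023; Lejay et al., 2026). Such paths can be arbitrarily long, as (1) shows. Closest to us, Valavi et al. (2020) observed that in two-factor matrix factorization, the negative curvature of a saddle can be made arbitrarily weak by changing the basis of the hidden layer. Their points are exact critical points, whereas the product in (1) belongs to no critical point at all.

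### 1.1 Our contributions

Let $H$ be the number of hidden layers, $R$ the product of the weights, and $E$ the gradient of the loss with respect to $R$.

- Theorem 2.1 expresses the infimum of the gradient norm over all factorizations of $R$ through the singular values of $(ER^T)^HE$. It needs no balancedness assumption, and the answer does not depend on the widths.

- Theorem 2.2 characterizes all limits of products of approximate local minima, for arbitrary widths. For constant width $w\le d_x+d_y$, Theorem 2.3 reduces this to two conditions: $(ER^T)^HE=0$ and $\operatorname{rank}E\le\frac H{H+1}(d_x+d_y-w)$.

- Theorem 4.1 shows that "every local minimum is global" has a stable version precisely when all hidden widths are at least $d_x+d_y-1$. Theorem 4.2 finds all limiting loss values of approximate local minima at constant width, and Corollary 4.3 gives the worst-case error of the rank test.

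## 2 Optimality conditions for approximate critical points

This section fixes the setting and states the three characterizations.

### 2.1 Problem formulation and notation

Let $X\in\mathbb R^{d_x\times m}$ and $Y\in\mathbb R^{d_y\times m}$ be the data. The network has $H\ge1$ hidden layers and weights $W_i\in\mathbb R^{d_i\times d_{i-1}}$, where $d_0=d_x$ and $d_{H+1}=d_y$. For $W=(W_1,\dots,W_{H+1})$, put

$$
P(W)=W_{H+1}\cdots W_1,\qquad L_0(R)=\tfrac12\|RX-Y\|_F^2,\qquad L(W)=L_0(P(W)).
$$

The image of $P$ is the set of matrices of rank at most $k=\min_{0\le i\le H+1}d_i$.

**Assumptions.** As in Yun et al. (2018), $XX^T$ and $YX^T$ have full rank, and the nonzero singular values $s_1>s_2>\cdots$ of $Z=YX^T(XX^T)^{-1}X$ are distinct. We set $s_j=0$ for $j>\min\{d_x,d_y\}$. Under these assumptions $L_0$ has a unique minimizer $R^*$ among matrices of rank at most $k$, and $\operatorname{rank}R^*=k$ (Yun et al., 2018, Section 3.1). We write $L^*=L_0(R^*)$.

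The proofs of Theorems 2.1–2.3 use only that $L_0$ is convex and continuously differentiable with bounded sublevel sets. Those theorems therefore hold for every such loss.

**Notation.** For a matrix, $\|\cdot\|$ is the operator norm and $\sigma_j$ is the $j$-th largest singular value. For a tuple, $\|W\|=\max_i\|W_i\|$. The partial products are

$$
F_i=W_i\cdots W_1,\qquad G_i=W_{H+1}\cdots W_{i+1},
$$

with $F_0=I$ and $G_{H+1}=I$. Given $R$, we write $E=\nabla L_0(R)=(RX-Y)X^T$. For subspaces $\mathcal B$ and $\mathcal A$, let $\mathcal B\otimes\mathcal A=\operatorname{span}\{uv^T:u\in\mathcal B,\ v\in\mathcal A\}$.

### 2.2 Necessary and sufficient conditions

We begin with small gradients.

**Theorem 2.1.** *For every $R$ of rank at most $k$,*

$$
\inf_{W:\,P(W)=R}\ \sum_{i=1}^{H+1}\Big\|\frac{\partial L}{\partial W_i}\Big\|_F^2=(H+1)\sum_j\sigma_j\big((ER^T)^HE\big)^{2/(H+1)}.
$$

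*In particular, $R$ has factorizations with arbitrarily small gradient if and only if $(ER^T)^HE=0$.*

A small gradient is weak evidence of optimality. Much stronger evidence is that an exhaustive search of a ball finds almost no improvement. Define

$$
\operatorname{gap}_\rho(W)=L(W)-\inf_{\|W'-W\|\le\rho}L(W').
$$

We call $R$ a **trap** if there are $\rho>0$ and tuples $W^n$ with $P(W^n)\to R$ and $\operatorname{gap}_\rho(W^n)\to0$. A trap is **spurious** if $L_0(R)>L^*$.

Traps will be described by chains of subspaces

$$
\mathbb R^{d_x}=\mathcal A_0\supseteq\mathcal A_1\supseteq\dots\supseteq\mathcal A_H,\qquad \mathcal B_1\subseteq\dots\subseteq\mathcal B_H\subseteq\mathcal B_{H+1}=\mathbb R^{d_y}.
$$

Write $\alpha_i=\dim\mathcal A_i$ and $\beta_i=\dim\mathcal B_i$, and call a hidden layer $i$ *active* if $\alpha_i<\alpha_{i-1}$. The **staircase** of these chains is the linear space

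$$
\mathcal S=\sum_{i=1}^{H+1}\mathcal B_i\otimes\mathcal A_{i-1}.
$$

It is **admissible** if

$$
\alpha_i+\beta_i\le d_i\quad\text{for }1\le i\le H,\quad\text{with equality at every active layer.} \tag{2}
$$

One can picture layer $i$ as using $\alpha_i$ units to pass inputs forward and $\beta_i$ units to accumulate outputs. Condition (2) says that a layer discards an input only when it is full. The condition does not involve the data.

**Theorem 2.2.** *For any widths and any $R\in\mathbb R^{d_y\times d_x}$, the following are equivalent.*

1. *$R$ is a trap.*
2. *$R$ minimizes $L_0$ over some admissible staircase.*
3. *There are a constant $C$ and tuples $W(t)$, $t\ge1$, with $P(W(t))=R$ and $\|W(t)\|\le Ct$, such that*
$$
L(W')\ge L(W(t))-\frac Ct\,\|W'-W(t)\|\qquad\text{for all }W'. \tag{3}
$$

Inequality (3) is approximate minimality in the sense of Ekeland (1974). It shows that the radius $\rho$ in the definition of a trap is irrelevant. In example (1), the staircase is the space of upper triangular matrices.

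When all hidden layers have the same width, no search over staircases is needed.

**Theorem 2.3.** *Suppose $d_1=\dots=d_H=w$, and let*

$$
r^*=\max\Big\{0,\ \Big\lfloor\frac H{H+1}(d_x+d_y-w)\Big\rfloor\Big\}.
$$

*A matrix $R$ of rank at most $k$ is a trap if and only if*

$$
(ER^T)^HE=0\qquad\text{and}\qquad\operatorname{rank}E\le r^*.
$$

**Remarks.** Inequality (3) implies that the gradient at $W(t)$ is $O(1/t)$. It also forces a long plateau. If gradient flow started at $W(t)$ lowers the loss by $\gamma$ in time $T$, then it travels at most $\sqrt{T\gamma}$ by Cauchy–Schwarz, so $T\ge\gamma t^2/C^2$.

For a full-rank $R$ with $E\ne0$, the rate $1/t$ is the best possible with weights of size $O(t)$. Indeed, $R^TE=W_1^T\frac{\partial L}{\partial W_1}$ and $ER^T=\frac{\partial L}{\partial W_{H+1}}W_{H+1}^T$, and at least one of these two matrices is nonzero.

## 3 Analysis of deep linear networks

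We now prove Theorems 2.1–2.3.

### 3.1 Partial derivatives and proof of Theorem 2.1

The idea is that the partial derivatives form a linear network of their own. Fix $W$ with $P(W)=R$. By the chain rule,

$$
\Gamma_i:=\frac{\partial L}{\partial W_i}=G_i^TEF_{i-1}^T .
$$

Since $F_i^TG_i^T=R^T$ for every $i$,

$$
\Gamma_{H+1}\cdots\Gamma_1=(ER^T)^HE=:M. \tag{4}
$$

Invertible matrices $g_1,\dots,g_H$, with $g_0=I$ and $g_{H+1}=I$, act on tuples by $W_i\mapsto g_iW_ig_{i-1}^{-1}$. This preserves $P(W)$ and replaces $\Gamma_i$ by $g_i^{-T}\Gamma_ig_{i-1}^T$. Thus, as $W$ runs over its orbit, $\Gamma=(\Gamma_1,\dots,\Gamma_{H+1})$ runs over its own orbit under the same action.

It remains to minimize the norm over that orbit. We use the standard balancing argument (Kempf & Ness, 1979; for the resulting Schatten quasi-norm see, e.g., Dai et al., 2021). Let $\bar\Gamma$ minimize $\sum_i\|\Gamma_i\|_F^2$ over the closure of the orbit. This closure is invariant under the action, and (4) holds on it. Act on layer $i$ by $e^{\tau S}$ with $S$ symmetric, and differentiate at $\tau=0$. This gives

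$$
\bar\Gamma_i\bar\Gamma_i^T=\bar\Gamma_{i+1}^T\bar\Gamma_{i+1},\qquad 1\le i\le H.
$$

Hence all $\bar\Gamma_i$ have the same Frobenius norm, and $\bar\Gamma_i^T(\bar\Gamma_{i+1}^T\bar\Gamma_{i+1})^j\bar\Gamma_i=(\bar\Gamma_i^T\bar\Gamma_i)^{j+1}$ for all $j$. Applying this identity repeatedly in (4) yields $M^TM=(\bar\Gamma_1^T\bar\Gamma_1)^{H+1}$. Therefore

$$
\sum_i\|\bar\Gamma_i\|_F^2=(H+1)\operatorname{tr}\big[(M^TM)^{1/(H+1)}\big].
$$

This value is the same for every orbit in $P^{-1}(R)$, which proves the theorem. ∎

### 3.2 Staircases

We say that orthonormal coordinates are *adapted* to a staircase if each $\mathcal A_i$ and each $\mathcal B_i$ is spanned by an initial segment of the coordinate vectors. Set $\alpha_{H+1}=\beta_0=0$.

**Lemma 3.1.** *Let $\mathcal S$ be a staircase.*

1. *$R\in\mathcal S$ if and only if $R\mathcal A_i^\perp\subseteq\mathcal B_i$ for $1\le i\le H$. It suffices to check the active layers.*
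2. *$E\perp\mathcal S$ if and only if $E\mathcal A_{i-1}\subseteq\mathcal B_i^\perp$ for $1\le i\le H+1$.*

*Proof.* Use adapted coordinates, and consider column $q$, where $\alpha_i<q\le\alpha_{i-1}$. This column occurs in the summands $\mathcal B_j\otimes\mathcal A_{j-1}$ with $j\le i$, so membership in $\mathcal S$ asks exactly that it lie in $\mathcal B_i$. The inclusions in part 1 constrain it for $j\ge i$. If $i\le H$, the strongest of these is the one with $j=i$, which is an active layer. If $i=H+1$, neither description constrains the column. Part 2 is immediate from the definition. ∎

By convexity, $R$ minimizes $L_0$ over $\mathcal S$ if and only if $R\in\mathcal S$ and $E\perp\mathcal S$.

### 3.3 Proof of Theorem 2.2

Statement 3 clearly implies statement 1. The other two implications are Propositions 3.2 and 3.3.

**Proposition 3.2.** *Statement 2 implies statement 3.*

*Proof.* In adapted coordinates, write $R=\sum_{i=1}^{H+1}R_i$, where $R_i$ is supported on the top left $\beta_i\times\alpha_{i-1}$ block, and identify $R_i$ with that block. Split layer $i$ into groups of $\alpha_i$, $\beta_i$ and $d_i-\alpha_i-\beta_i$ units. Let $J_{p,q}$ be the $p\times q$ matrix with ones on the main diagonal and zeros elsewhere, and put

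$$
W_i(t)=\begin{pmatrix}tJ_{\alpha_i,\alpha_{i-1}}&0&0\\ t^{-H}R_i&tJ_{\beta_i,\beta_{i-1}}&0\\0&0&0\end{pmatrix}.
$$

This is a rescaled linear version of the register networks used in approximation theory (Kidger & Lyons, 2020). Every path from input to output uses one block $t^{-H}R_i$ and $H$ blocks $tJ$. Hence $P(W(t))=R$, and clearly $\|W(t)\|=O(t)$.

Let $W'$ have product $R'$ and partial products $F_i'$ and $G_i'$, and put $\eta=\|W'-W(t)\|/t$. The constants below do not depend on $t$ or $W'$. We may assume $L(W')\le L_0(R)$, so that $\|R'\|=O(1)$. Since $L$ is bounded below, we may also assume that $\eta$ is smaller than any fixed positive constant, at the price of enlarging $C$.

Fix an active layer $i$. By (2), its third group is empty. The first $\alpha_i$ rows of $t^{-i}F_i'$ and the last $\beta_i$ columns of $t^{-(H+1-i)}G_i'$ are, respectively,

$$
\begin{pmatrix}I&0\end{pmatrix}+O(\eta)\qquad\text{and}\qquad\begin{pmatrix}I\\0\end{pmatrix}+O(\eta).
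$$

For small $\eta$ there are therefore matrices

$$
\Phi=\begin{pmatrix}O(\eta)\\I_{d_x-\alpha_i}\end{pmatrix},\qquad\Psi=\begin{pmatrix}O(\eta)\\I_{d_y-\beta_i}\end{pmatrix}
$$

such that the first $\alpha_i$ rows of $F_i'\Phi$ vanish and the last $\beta_i$ columns of $\Psi^TG_i'$ vanish. As $\alpha_i+\beta_i=d_i$,

$$
\Psi^TR'\Phi=(\Psi^TG_i')(F_i'\Phi)=0.
$$

So the bottom right $(d_y-\beta_i)\times(d_x-\alpha_i)$ block of $R'$ is $O(\eta)$.

This holds for every active layer. By Lemma 3.1, $R'$ is within $O(\eta)$ of $\mathcal S$. Since $R\in\mathcal S$ and $E\perp\mathcal S$, convexity gives

$$
L_0(R')\ge L_0(R)+\langle E,R'-R\rangle\ge L_0(R)-O(\eta).\qquad∎
$$

For the converse we must extract nested subspaces from a sequence whose layers may blow up at unrelated rates. We first change coordinates so that only the two outer layers can be large. Define a metric on tuples by

$$
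\operatorname{dist}(V,V')=\max\Big\{\|V-V'\|,\ \max_{i\le H}\|V_i\cdots V_1-V_i'\cdots V_1'\|\Big\}.
$$

Lemma B.1 associates with each $W$ a tuple $V$ such that $P(V)=P(W)$ and $\|V_i\|\le1$ for $2\le i\le H$. Moreover, for $\eta\le2^{-H-1}$, every product attained within $\operatorname{dist}$-distance $\eta$ of $V$ is also attained within distance $2^{H+1}\eta$ of $W$.

**Proposition 3.3.** *Statement 1 implies statement 2.*

*Proof.* Let $W^n$ witness that $R$ is a trap, and let $V^n$ be given by Lemma B.1. Then for some $\eta>0$,

$$
\epsilon_n:=L(V^n)-\inf\{L(V'):\operatorname{dist}(V',V^n)\le\eta\}\to0.
$$

From now on we omit the index $n$, and $F_i$ and $G_i$ denote the partial products of the current sequence $V$. We pass to subsequences finitely many times. In particular, whenever we use a full singular value decomposition, we assume that the singular vectors converge and that the singular values converge in $[0,\infty]$.

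*Step 1: the subspaces $\mathcal B_i$.* For $1\le i\le H$, let $\mathcal B_i$ be spanned by the limits of those left singular vectors of $G_i$ whose singular values tend to infinity. The decomposition gives three facts.

- (B1) Every $u\in\mathcal B_i$ equals $\lim G_iz$ for some sequence $z\to0$.
- (B2) Every $u\perp\mathcal B_i$ is a limit of vectors $\tilde u$ with $G_i^T\tilde u$ bounded.
- (B3) $G_i$ has bounded norm on a subspace, depending on $n$, of dimension $d_i-\beta_i$.

By (B2), any limit of $G_iz$ with $z\to0$ lies in $\mathcal B_i$. For $i<H$ we have $G_i=G_{i+1}V_{i+1}$ with $V_{i+1}$ bounded, so $\mathcal B_i\subseteq\mathcal B_{i+1}$. These subspaces are now fixed.

Choose a positive sequence $\theta\to0$ so slowly that $\epsilon=o(\theta)$, and that $\theta\sigma\to\infty$ for every divergent singular value $\sigma$ of every $G_i$.

*Step 2: rank-one moves.* Call a sequence $V$ *good* if $P(V)\to R$, the layers $V_2,\dots,V_H$ are bounded, and for some $\eta>0$,

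$$
L(V)-\inf\{L(V'):\operatorname{dist}(V',V)\le\eta\}=o(\theta).
$$

Our sequence is good. We claim the following.

> Let $V$ be good and $1\le i\le H+1$. Let $z$ and $\xi$ be bounded sequences with $G_iz\to u$ and $F_{i-1}^T\xi/\theta\to v$. Then $u^TEv=0$. Moreover, replacing $V_i$ by $V_i+\lambda z\xi^T$ gives a good sequence $V'$ for every sufficiently small fixed $\lambda$.

For $i\le j\le H$, the move changes $F_j$ by $\lambda V_j\cdots V_{i+1}z\,(F_{i-1}^T\xi)^T$. Hence $\operatorname{dist}(V',V)=O(|\lambda|)$ uniformly in $n$, and this is at most $\eta/2$ for small $\lambda$. Also,

$$
P(V')-P(V)=\lambda\theta\,(uv^T+o(1)),\qquad L(V')-L(V)=\lambda\theta\,(u^TEv+o(1)).
$$

The last quantity is at least $-o(\theta)$ for both signs of $\lambda$, so $u^TEv=0$. Consequently $L(V')=L(V)+o(\theta)$, and $V'$ is good with radius $\eta/2$. This proves the claim. It is an asymptotic form of the device of moving between local minima of equal loss, used by Laurent & von Brecht (2018) and Yun et al. (2019).

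*Step 3: the subspaces $\mathcal A_i$.* For a good sequence and $0\le i\le H$, let $\mathcal A_i$ be spanned by the limits of those right singular vectors of $F_i/\theta$ whose singular values do not tend to zero. Then $\mathcal A_0=\mathbb R^{d_x}$, and the following hold.

- (A1) Every $v\in\mathcal A_i$ equals $\lim F_i^T\xi/\theta$ for some bounded sequence $\xi$.
- (A2) Every $v\perp\mathcal A_i$ is a limit of vectors $\tilde v$ with $F_i\tilde v=o(\theta)$.
- (A3) $F_i^T$ has norm $o(\theta)$ on a subspace, depending on $n$, of dimension $d_i-\alpha_i$.

By (A2), any limit of $F_i^T\xi/\theta$ with $\xi$ bounded lies in $\mathcal A_i$. For $2\le i\le H$ we have $F_i^T=F_{i-1}^TV_i^T$ with $V_i$ bounded. Hence $\mathcal A_i\subseteq\mathcal A_{i-1}$ for all $1\le i\le H$.

*Step 4: filling the layers.* We process $i=1,\dots,H$ in order, changing only $V_i$ at stage $i$. During this stage $G_i$ is still the matrix of Step 1, and $\mathcal A_0,\dots,\mathcal A_{i-1}$ do not change.

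Suppose that $\alpha_i+\beta_i<d_i$ and that there is some $v\in\mathcal A_{i-1}\setminus\mathcal A_i$. The subspaces in (A3) and (B3) then share a unit vector $z$. Thus $F_i^Tz=o(\theta)$, and $G_iz$ converges along a subsequence. Choose a bounded $\xi$ with $F_{i-1}^T\xi/\theta\to v$, and make the move of Step 2 with $\lambda\ne0$. The new partial product satisfies

$$
F_i'^T=F_i^T+\lambda(F_{i-1}^T\xi)z^T.
$$

So $F_i'^Tz/\theta\to\lambda v$. For any bounded $\xi'$ we also have

$$
F_i'^T\big(\xi'-(z^T\xi')z\big)=F_i^T\xi'+o(\theta).
$$

The new $\mathcal A_i$ therefore contains both $v$ and the old $\mathcal A_i$. After at most $d_x$ moves,

$$
\mathcal A_i=\mathcal A_{i-1}\qquad\text{or}\qquad\alpha_i+\beta_i\ge d_i. \tag{5}
$$

This ends stage $i$. Later stages do not affect $\mathcal A_i$.

*Step 5: verification.* Consider the good sequence at the end of stage $i$.

First, $\alpha_i+\beta_i\le d_i$. Otherwise some unit vector $y$ lies both in the span of the top $\alpha_i$ left singular vectors of $F_i$ and in the span of the top $\beta_i$ right singular vectors of $G_i$. The first property gives $y=F_ix$ with $\|x\|=O(1/\theta)$, so $\theta\|G_iy\|=\theta\|P(V)x\|$ is bounded. The second property and the choice of $\theta$ give $\theta\|G_iy\|\to\infty$, a contradiction. Together with (5), this proves (2).

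Second, let $u\perp\mathcal B_i$ and $v\perp\mathcal A_i$. By (B2) and (A2),

$$
u^TRv=\lim\,(G_i^T\tilde u)^T(F_i\tilde v)=0.
$$

Hence $R\mathcal A_i^\perp\subseteq\mathcal B_i$.

Third, (B1), (A1) and Step 2 give $u^TEv=0$ for all $u\in\mathcal B_i$ and $v\in\mathcal A_{i-1}$. After the last stage, the same holds for $i=H+1$, by taking $z=u$.

By Lemma 3.1, the chains define an admissible staircase $\mathcal S$ with $R\in\mathcal S$ and $E\perp\mathcal S$. ∎

### 3.4 Proof of Theorem 2.3

Let $r=\operatorname{rank}E$. If $r=0$, then every factorization of $R$ is a global minimum, and both sides of the equivalence hold. So assume $r\ge1$, and put

$$
\delta=d_x+d_y-w-r.
$$

Then $r\le r^*$ is equivalent to $r\le H\delta$. By Theorem 2.2 and Lemma 3.1, $R$ is a trap if and only if there are chains satisfying (2) and

$$
R^T\mathcal B_i^\perp\subseteq\mathcal A_i\quad(1\le i\le H),\qquad E\mathcal A_{i-1}\subseteq\mathcal B_i^\perp\quad(1\le i\le H+1). \tag{6}
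$$

**(Only if part)** By (6), $R^TE$ maps $\mathcal A_{i-1}$ into $\mathcal A_i$, and $E\mathcal A_H=0$. Hence $(ER^T)^HE=E(R^TE)^H=0$.

The numbers $r_i=\dim E\mathcal A_i$ decrease from $r_0=r$ to $r_H=0$. So some layer has $r_{i-1}-r_i\ge r/H$, and this layer is active. Therefore

$$
w=\alpha_i+\beta_i\le(d_x-r+r_i)+(d_y-r_{i-1})\le d_x+d_y-r-r/H,
$$

which says that $r\le H\delta$.

**(If part)** The operator $N(v,u)=(R^Tu,Ev)$ on $\mathbb R^{d_x}\oplus\mathbb R^{d_y}$ is nilpotent. Each kernel $\ker N^j$ splits along the two summands. The usual construction therefore gives a Jordan basis consisting of *input vectors* in $\mathbb R^{d_x}$ and *output vectors* in $\mathbb R^{d_y}$; this is the $ab$-diagram of Kraft & Procesi (1979).

We call its Jordan chains *strings*, and order each string so that $N$ moves forward. Along a string, $E$-steps (input to output) alternate with $R^T$-steps (output to input). The number of strings is

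$$
\nu=\dim\ker N=d_x+d_y-r-\operatorname{rank}R\ \ge\ \delta.
$$

If string $c$ has $e_c$ $E$-steps, then $e_c\le H$ by hypothesis, and $\sum_ce_c=r$.

*Subspaces from cuts.* For each layer $i=1,\dots,H$, we will cut every string at one position, possibly at an end. Let $\mathcal A_i$ be spanned by the input vectors after the cuts, and let $\mathcal B_i^\perp$ be spanned by the output vectors after the cuts. We impose two rules on each string:

- the cut moves weakly forward as $i$ increases;
- every $E$-step is cut at some layer.

The first rule makes the subspaces nested. The first inclusion in (6) holds because $N$ moves forward. For the second, place cut $0$ at the start of each string and cut $H+1$ at its end. The inclusion could fail only if an $E$-step lay strictly between cuts $i-1$ and $i$, which the rules exclude.

*Counting dimensions.* Call a position *low* if it directly follows an input vector or directly precedes an output vector, and *high* otherwise. Low and high positions alternate, and the interior low positions are the $E$-steps.

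A string contributes to $\alpha_i+\beta_i$ the number of its output vectors before the cut plus the number of its input vectors after the cut. At a low position, this counts each of its $R^T$-steps once. At a high position, the count is larger by one. If $\ell_i$ strings are cut low at layer $i$, then

$$
\alpha_i+\beta_i=\operatorname{rank}R+\nu-\ell_i=w+\delta-\ell_i.
$$

So (2) holds if we can arrange $\ell_i=\delta$ for all $i$.

*Available patterns.* Let $I_c\subseteq\{1,\dots,H\}$ be the set of layers at which string $c$ is cut low. The two rules allow the following choices.

(a) Any set with $|I_c|=e_c$. Cut the $E$-steps in order at the layers in $I_c$. At the other layers, use the high positions before, between and after them. If $e_c=0$, use the string's only high position throughout.

(b) Any initial interval with $|I_c|\ge e_c$, unless the string is a single input vector, in which case any final interval is allowed. If $e_c\ge1$, proceed as in (a), but cut the first $E$-step repeatedly. If $e_c=0$ and the string starts with an output vector, its first two positions are low and high, in that order. For a single input vector they are high and low.

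In particular, every string allows $I_c=\{1,\dots,H\}$.

*Choosing the patterns.* We have $\sum_ce_c=r\le H\delta\le H\nu$. Raise the numbers $e_c$ towards $H$, one string at a time, until their sum is $H\delta$. This gives integers $e_c'\in[e_c,H]$ such that $e_c'\in\{e_c,H\}$ for all but at most one string. List the exceptional string first, if there is one.

Now use the wrap-around rule of McNaughton (1959). Write out $1,2,\dots,H$ a total of $\delta$ times, and give each string in turn the next $e_c'$ entries as its set $I_c$. If the exceptional string is a single input vector, write out $H,\dots,2,1$ instead. No string receives a layer twice, every $I_c$ is of type (a) or (b), and every layer is used exactly $\delta$ times. ∎

## 4 Consequences for global optimality

We now use the classification to measure how suboptimal an approximate local minimum can be. The proofs are in Appendix A.

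**Theorem 4.1.** *If $d_i\ge d_x+d_y-1$ for all $1\le i\le H$, then for every $W$ and every $\rho>0$,*

$$
L(W)-L^*\le\max\Big\{\operatorname{gap}_\rho(W),\ \frac{2\cdot4^H\operatorname{gap}_\rho(W)^2}{\sigma_{d_x}(X)^2\,\rho^{2H+2}}\Big\}.
$$

*If some hidden layer has width at most $d_x+d_y-2$, then there is a spurious trap of rank $k$.*

For a square problem of dimension $d$, the threshold is $2d-1$, almost twice the width needed to represent every linear map. A width condition of the same form appears in the gradient flow analysis of Min et al. (2021), as a sufficient condition for one hidden layer.

Below the threshold we can find the limiting loss values exactly. Let $L_{\rm ls}=\frac12\|Y-Z\|_F^2$ be the unconstrained least-squares error.

**Theorem 4.2.** *Suppose $d_1=\dots=d_H=w$, and let $r^*$ be as in Theorem 2.3. The values of $L_0$ at traps form the interval*

$$
\Big[L^*,\ L_{\rm ls}+\tfrac12\sum_{j\le r^*}s_j^2\Big].
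$$

*All but finitely many of these values are taken at traps of rank $k$.*

Thus a worst trap misses the $r^*$ *leading* principal components of the regression problem. We can also determine how wrong the rank test can be at points with small gradient, and here extra width does not help.

**Corollary 4.3.** *Suppose $k=\min\{d_x,d_y\}$, with otherwise arbitrary widths. Among the full-rank matrices $R$ that have factorizations with arbitrarily small gradient,*

$$
\sup\,\big(L_0(R)-L^*\big)=\tfrac12\sum_{j\le r_0}s_j^2,\qquad r_0=\Big\lfloor\frac H{H+1}\max\{d_x,d_y\}\Big\rfloor.
$$

In particular, suppose $\max\{d_x,d_y\}\ge(1+1/H)\min\{d_x,d_y\}$. Then a point can have full-rank product and arbitrarily small gradient while being almost as bad as the zero network.

**Discussion and future work.** Spurious traps require diverging weights, since a bounded sequence with vanishing gap accumulates at an exact local minimum. They describe the landscape, and do not predict that training from a small initialization fails. They do show that, below width $d_x+d_y-1$, a small gap and a well-conditioned product cannot certify near-optimality without further information, such as a bound on the weights.

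Two questions remain. For unequal widths, we do not know whether the staircase condition reduces to a short list of rank inequalities. It would also be interesting to find the analogue of staircases in the nonlinear function space setting of Yun et al. (2018).

## A Analysis of the suboptimality of traps

### A.1 Deforming a trap

**Lemma A.1.** *For any widths, every trap is joined to $R^*$ by a continuous path $R(\tau)$, $\tau\in[0,1]$, of traps, such that $\operatorname{rank}R(\tau)=k$ for all but finitely many $\tau$.*

*Proof.* Let the trap minimize $L_0$ over the admissible staircase $\mathcal S$. The construction in Proposition 3.2 factors every element of $\mathcal S$ through the network, so all elements have rank at most $k$.

We claim that some element has rank $k$. In adapted coordinates, $\mathcal S$ is given by a pattern of free entries and forced zeros. By König's theorem, it suffices to show that fewer than $k$ rows and columns cannot cover the free entries. Suppose they do. Let $p$ be the first uncovered row and $q$ the first uncovered column; both exist because $k\le\min\{d_x,d_y\}$. The entry $(p,q)$ is a forced zero, so by Lemma 3.1, $p>\beta_i$ and $q>\alpha_i$ for some active layer $i$. The cover then has at least $\alpha_i+\beta_i=d_i\ge k$ members, a contradiction.

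All matrices of rank $k$ are equivalent, so $R^*\in M_1\mathcal SM_2$ for some invertible $M_1$ and $M_2$. The space $M_1\mathcal SM_2$ is a staircase with the same dimensions $\alpha_i$ and $\beta_i$. Two chains of subspaces with the same dimensions differ by a rotation. Hence $M_1\mathcal SM_2=e^{K_1}\mathcal Se^{K_2}$ for some skew-symmetric $K_1$ and $K_2$.

Let $R(\tau)$ minimize $L_0$ over the admissible staircase $e^{\tau K_1}\mathcal Se^{\tau K_2}$. It is a trap by Theorem 2.2, and it is real analytic in $\tau$ because $L_0$ is a strictly convex quadratic. Moreover, $R(0)$ is the given trap and $R(1)=R^*$. Some $k\times k$ minor of $R(\tau)$ is nonzero at $\tau=1$, so it has only finitely many zeros in $[0,1]$. ∎

### A.2 Proof of Theorem 4.1

The first part follows from a uniform openness property of $P$. Openness at individual points was studied by Behrends (2017) and by Nouiehed & Razaviyayn (2018).

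**Proposition A.2.** *Suppose all hidden widths are at least $d_x+d_y-1$. If $\|R'-P(W)\|\le2^{-H}\rho^{H+1}$, then $R'=P(W')$ for some $W'$ with $\|W'-W\|\le\rho$.*

*Proof.* We modify the layers in order, each at most once. Before layer $i$ is modified, the current tuple satisfies

$$
\sigma_{d_x}(F_{i-1})\ge\rho^{i-1},\qquad\|R'-P(W)\|\le\tau_i\rho^i,\qquad\text{where }\tau_i=2^{i-1-H}\rho^{H+1-i}.
$$

This holds for $i=1$.

If $\sigma_{d_y}(G_i)\ge\tau_i$, add $G_i^+(R'-P(W))F_{i-1}^+$ to $W_i$, where $^+$ denotes the pseudoinverse. This change has norm at most $\rho$ and makes the product equal to $R'$, so we stop. This case always applies when $i=H+1$, since $G_{H+1}=I$ and $\tau_{H+1}=1$.

Otherwise $i\le H$, and at most $d_y-1$ singular values of $G_i$ are as large as $\tau_i$. By the width assumption, there is $K\in\mathbb R^{d_i\times d_x}$ with orthonormal columns and $\|G_iK\|\le\tau_i$. Take a polar decomposition $K^TF_i=QS$, with $Q$ orthogonal and $S\succeq0$, and add $\rho^iKQF_{i-1}^+$ to $W_i$. This change has norm at most $\rho$. Afterwards $K^TF_i=Q(S+\rho^iI)$, so $\sigma_{d_x}(F_i)\ge\rho^i$. The product moves by at most $\tau_i\rho^i$, so its distance from $R'$ is at most $2\tau_i\rho^i=\tau_{i+1}\rho^{i+1}$. ∎

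**(Wide networks)** Let $R=P(W)$, and assume $\gamma=L(W)-L^*>0$. Here $R^*$ is the unconstrained minimizer of $L_0$, so $\|R-R^*\|\le\sqrt{2\gamma}/\sigma_{d_x}(X)$. By Proposition A.2, the product $R+\lambda(R^*-R)$ is attained within distance $\rho$ of $W$ for

$$
\lambda=\min\Big\{1,\ \frac{2^{-H}\rho^{H+1}\sigma_{d_x}(X)}{\sqrt{2\gamma}}\Big\}.
$$

Convexity gives $\operatorname{gap}_\rho(W)\ge\lambda\gamma$, which rearranges to the stated bound.

**(Narrow networks)** Let $p$ be a narrowest hidden layer. Write $d_p=\alpha+\beta$ with $0\le\alpha<d_x$ and $0\le\beta<d_y$. The dimensions

$$
(\alpha_i,\beta_i)=\begin{cases}(\min\{d_0,\dots,d_i\},\,0),&1\le i<p,\\(\alpha,\beta),&p\le i\le H\end{cases}
$$

are monotone and satisfy (2). Pick $u$ and $v$ with $u^TR^*v\ne0$, and choose chains with these dimensions such that $v\perp\mathcal A_p$ and $u\perp\mathcal B_p$. By Lemma 3.1, their staircase does not contain $R^*$. The minimizer of $L_0$ over it is therefore a trap different from $R^*$, and it is spurious by the uniqueness of $R^*$. By Lemma A.1, there are spurious traps of rank $k$ arbitrarily close to it. ∎

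### A.3 Proof of Theorem 4.2

Let $R$ be a trap, and put $D=Z-RX$. Then $L_0(R)=L_{\rm ls}+\frac12\|D\|_F^2$ and $E=-DX^T$. The rows of $D$ lie in the row space of $X$, so $\operatorname{rank}D=\operatorname{rank}E$.

By Theorem 2.3, this rank is at most $r^*$, and $ER^T$ is nilpotent. Hence $\langle D,RX\rangle=-\operatorname{tr}(ER^T)=0$. Von Neumann's trace inequality and Cauchy–Schwarz now give

$$
\|D\|_F^2=\langle D,Z\rangle\le\|D\|_F\Big(\sum_{j\le r^*}s_j^2\Big)^{1/2}.
$$

This is the upper bound. The lower bound $L^*$ holds because traps have rank at most $k$.

To attain the upper bound, let $d=\min\{d_x,d_y\}$ and $r=\min\{r^*,d\}$. Let $\Pi$ be the orthogonal projector onto the top $r$ left singular vectors of $Z$, and put

$$
R=(I-\Pi)YX^T(XX^T)^{-1}.
$$

Since $r^*\ge\lfloor(d_x+d_y-w)/2\rfloor\ge d-w$, we have $\operatorname{rank}R=d-r\le k$. Here $D=\Pi Z$, so $\operatorname{rank}E=r$ and $ER^T=-\Pi ZZ^T(I-\Pi)=0$. By Theorem 2.3, $R$ is a trap, and its value is the right endpoint of the interval. Lemma A.1 and the intermediate value theorem complete the proof. ∎

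### A.4 Proof of Corollary 4.3

By Theorem 2.1, the matrices in question are those of rank $k$ with $(ER^T)^HE=0$. Sylvester's rank inequality, applied to this product of $2H+1$ factors, gives

$$
0\ge(H+1)\operatorname{rank}E+Hk-H(d_x+d_y),
$$

so $\operatorname{rank}E\le r_0$.

Now consider the network with $H$ hidden layers of constant width $k$, for which $r^*=r_0$. By Theorem 2.3, our matrices are exactly its traps of rank $k$. Since $L^*=L_{\rm ls}$, Theorem 4.2 gives the supremum. ∎

## B Deferred lemma

The change of basis below normalizes a controllability Gramian, as in the input-normal realizations of linear systems theory (Moore, 1981).

**Lemma B.1.** *For every $W$ there is a tuple $V$ with $P(V)=P(W)$ and $\|V_i\|\le1$ for $2\le i\le H$, with the following property. If $\operatorname{dist}(V',V)\le\eta\le2^{-H-1}$, then there is $W'$ with $P(W')=P(V')$ and $\|W'-W\|\le2^{H+1}\eta$.*

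*Proof.* Let $g_0$, $g_1$ and $g_{H+1}$ be identity matrices, and define

$$
g_i=(I+W_ig_{i-1}^2W_i^T)^{1/2}\quad(2\le i\le H),\qquad V_i=g_i^{-1}W_ig_{i-1}\quad(1\le i\le H+1).
$$

Then $P(V)=P(W)$ and $\|g_i^{-1}\|\le1$. Also,

$$
V_iV_i^T+g_i^{-2}=I\qquad(2\le i\le H), \tag{7}
$$

so $\|V_i\|\le1$ for these $i$.

Let $\Delta_i=V_i'-V_i$, and let $F_i$ and $F_i'$ be the partial products of $V$ and $V'$. Starting from $\Theta_H=0$, define for $i=H,\dots,1$

$$
D_i=\Delta_i+\Theta_iV_i',\qquad\text{and, if }i\ge2,\qquad\Theta_{i-1}=V_i^TD_i.
$$

*Bounds.* For $2\le i\le H$ we have $\|V_i'\|\le2$. Hence $\|D_i\|\le\eta+2\|\Theta_i\|$, and by induction

$$
\|\Theta_{i-1}\|\le\|D_i\|\le2^H\eta\le\tfrac12\qquad(2\le i\le H).
$$

The matrix $V_1'$ may be large, so we bound $D_1$ through the partial products. We have $\|\Delta_1F_0'\|\le\eta$, and for $2\le i\le H$,

$$
\|\Delta_iF_{i-1}'\|=\|(F_i'-F_i)-V_i(F_{i-1}'-F_{i-1})\|\le2\eta.
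$$

Moreover, $D_H=\Delta_H$, and for $i<H$,

$$
D_iF_{i-1}'=\Delta_iF_{i-1}'+V_{i+1}^TD_{i+1}F_i'.
$$

It follows that $\|D_1\|=\|D_1F_0'\|\le2H\eta$.

*Construction of $W'$.* Put $V_1''=V_1+D_1$ and $V_{H+1}''=V_{H+1}'$, and let

$$
V_i''=V_i+g_i^{-2}D_i(I+\Theta_{i-1})^{-1}\qquad(2\le i\le H).
$$

By (7), for $2\le i\le H$,

$$
(I+\Theta_i)V_i'=V_i+D_i=V_i(I+\Theta_{i-1})+g_i^{-2}D_i=V_i''(I+\Theta_{i-1}).
$$

Since also $\Theta_H=0$ and $(I+\Theta_1)V_1'=V_1''$, we obtain $P(V'')=P(V')$.

Finally, let $W_i'=g_iV_i''g_{i-1}^{-1}$, so that $P(W')=P(V')$. Then

$$
W_i'-W_i=\begin{cases}D_1,&i=1,\\ g_i^{-1}D_i(I+\Theta_{i-1})^{-1}g_{i-1}^{-1},&2\le i\le H,\\ \Delta_{H+1}g_H^{-1},&i=H+1,\end{cases}
$$

and each of these has norm at most $2^{H+1}\eta$. ∎
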